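# How Large a Margin Is Sufficient for Sample Efficient Policy-Based Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Kakade, Wang and Yang proved that reinforcement learning can require exponentially many trajectories when the optimal policy is linear with a sufficiently small constant margin. Does a larger margin help? We answer this for every margin $\Delta\in(0,2]$ in their setting of unit-norm features, two actions, horizon $H$ and optimality gap $1/(2H)$.

There are exactly two critical margins. For $\Delta<2/3$, the problem is exponentially hard even with known transitions. For $2/3\le\Delta\le\sqrt2$, it is polynomial with a generative model, while the online sample complexity is $2^{\sqrt{H\log_2H}+O(\sqrt H)}$. For $\Delta>\sqrt2$, it is polynomial online. The feature dimension enters through the maximum size of a spherical code. This size determines the complexity with a generative model up to polynomial factors, and it enters the leading constant of the online exponent.

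## 1 Introduction

A margin is a standard measure of the quality of a representation. In classification its effect is gradual: halving the margin multiplies the perceptron's mistake bound by four.

Du et al. (2020) showed that reinforcement learning (RL) behaves differently. Suppose that, at each level, a unit linear function of unit features in $\mathbb R^d$ scores the optimal action at least $\Delta$ above the other action. Their Theorem 4.3 gives an exponential lower bound whenever $\Delta\le\Delta_0$, for an unspecified small constant $\Delta_0$. But the margin can be as large as $2$, and the theorem is silent about the rest of this range. We therefore ask:

<p align="center"><b>How large must the margin be before it makes reinforcement learning sample efficient?</b></p>

**Our Contributions.** We locate the thresholds exactly and determine the sample complexity on each side of them (Table 1).

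1. With a generative model or known transitions, the sample complexity is $\min\{A,2^H\}$ up to polynomial factors. Here $A$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $(2-3\Delta)/(2+\Delta)$. Consequently, a lower bound $2^{\Omega(\min\{d,H\})}$ holds if and only if $\Delta<2/3$.
2. Online, the sample complexity is polynomial if and only if $\Delta>\sqrt2$.
3. Between the thresholds, we prove matching online bounds, including the leading constant in the exponent. We do this for every inverse-polynomial gap $\rho\le1/(2H)$. The bounds remain sharp below $2/3$ as long as $\log_2A\le\sqrt H$.

Two consequences stand out.

- Hardness does not need high dimension. At margin $\sqrt2$, two-dimensional features with only two candidate policies per level already force superpolynomial online complexity.
- The thresholds have different causes. Below $2/3$, a linear policy can hide one exceptional state among exponentially many. Up to $\sqrt2$, informative and uninformative states can share a level, so the informative ones can be made rare.

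Our results concern sample complexity with two actions. We make no claims about running time.

## 2 Related Work

| Margin | Known Transition, Generative Model | RL |
|---|---|---|
| $\Delta\le\Delta_0$ (Du et al., 2020) | $2^{\Omega(H)}$ | $2^{\Omega(H)}$ |
| $0<\Delta<2/3$ (this work) | $2^{\Theta(H)}$ | $2^{\Theta(H)}$ |
| $2/3\le\Delta\le\sqrt2$ (this work) | $\mathrm{poly}(H)$ | $2^{\sqrt{H\log_2H}+O(\sqrt H)}$ |
| $\sqrt2<\Delta\le2$ (this work) | $\mathrm{poly}(H)$ | $\mathrm{poly}(H)$ |

*Table 1: Minimax number of trajectories for fixed $\Delta$, dimension $d=H$ and gap $1/(2H)$.*

### 2.1 Previous Lower Bounds

The closest result is Theorem 4.3 of Du et al. (2020). Our deterministic instance is a version of their binary tree with optimal features.

Wang, Wang and Kakade (2021) separated online access from a generative model for linear $Q^*$ with a gap and exponentially many actions. We borrow their device of letting trajectories leak into uninformative states. Spelling out a hidden vector over phases of many steps appears in the few-action lower bound of Weisz, Szepesvári and György (2022). Neither paper concerns policy margins.

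**Margin geometry.** Forster, Schmitt, Simon and Suttorp (2003) proved that the optimal margin for embedding $n$ singletons in halfspaces is $n/(3n-4)$. Their limit $1/3$ is our $2/3$ after normalization. Our Lemmas A.1 and C.1 refine their result to fixed dimension, which is where spherical codes enter.

### 2.2 Previous Upper Bounds

**Elimination.** Mou, Wen and Chen (2020) learn policy classes of bounded eluder dimension, given either a simulator and a gap or a deterministic system. We use their principle of postponing a comparison until later uncertainty is resolved. Their guarantees do not cover stochastic systems without resets.

**Importance sampling.** Uniform exploration gives bounds of order $2^H$ (Kearns, Mansour and Ng, 1999). Jia et al. (2023) and Li et al. (2026) improve on this for classes of small spanning capacity. Our classes can have spanning capacity $2^H$ at every margin, so those results give no subexponential bound here.

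**Query learning.** Our algorithm for the generative model combines the perceptron (Novikoff, 1962) with specifying sets (Hegedűs, 1995). The connection between specifying sets and star configurations is due to Hanneke and Yang (2015).

## 3 Preliminaries

Logarithms are to base $2$.

### 3.1 Episodic Reinforcement Learning

An MDP has finite disjoint levels $\mathcal S_0,\dots,\mathcal S_{H-1}$, an initial state $s_0$ and actions $\{-1,+1\}$. Transitions and rewards may be random. Rewards are nonnegative and sum to at most $1$ along every trajectory, wherever it starts.

We write $V^\pi,V^*,Q^*$ for the usual value functions, which are $0$ at the terminal level $H$. A policy is $\varepsilon$-optimal if $V^\pi(s_0)\ge V^*(s_0)-\varepsilon$.

### 3.2 Optimality Gap and Margin

We use the two hypotheses of Du et al. (2020, Theorem 4.3).

**Assumption 3.1 (Gap).** Every state has a unique optimal action $\pi^*(s)$, and $V^*(s)-Q^*(s,-\pi^*(s))\ge\rho$.

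Always playing the worse action loses at least $\rho H$, so necessarily $\rho\le1/H$. We assume $\rho\le1/(2H)$.

**Assumption 3.2 (Margin).** The agent is given unit vectors $\phi(s,a)\in\mathbb R^d$, where $d\ge2$. For each $h$ there is a unit vector $\theta_h$ with
$$\langle\theta_h,\phi(s,\pi^*(s))-\phi(s,-\pi^*(s))\rangle\ge\Delta\qquad\text{for all }s\in\mathcal S_h.$$

Put $\gamma=\Delta/2$ and $x_s=(\phi(s,+1)-\phi(s,-1))/2$, so that $\|x_s\|\le1$. Let $\Pi_h$ be the set of maps $f:\mathcal S_h\to\{\pm1\}$ for which some unit vector $\theta$ satisfies $f(s)\langle\theta,x_s\rangle\ge\gamma$ on all of $\mathcal S_h$. Assumption 3.2 says that $\pi^*_h\in\Pi_h$.

### 3.3 Query Models

The agent knows the state space, $\phi$, $\Delta$ and $\rho$.

- **RL** (online access): every trajectory starts at $s_0$.
- **Generative Model:** a trajectory may start at any state.
- **Known Transition:** the agent has a generative model and is also told the transition function.

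Let $N_{\rm RL}\ge N_{\rm GM}\ge N_{\rm KT}$ be the least numbers of trajectories that suffice in these models to return a $1/4$-optimal policy with probability $0.9$, on every instance with parameters $(H,d,\Delta,\rho)$.

### 3.4 Spherical Codes

Let $A(d,t)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $t$. Throughout,
$$t=\frac{2-3\Delta}{2+\Delta}=\frac{1-3\gamma}{1+\gamma},\qquad A=A(d,t),\qquad\sigma=\log A\ge1.$$
We use three classical facts:
$$A(d,t)\le1-\tfrac1t\ \ (t<0),\qquad A(d,0)=2d,\qquad A(d,t)\ge e^{dt^2/2}\ \ (0<t<1).\tag{1}$$
The first two are due to Rankin (1955). The third follows by greedy packing, because a cap $\{x:\langle x,u\rangle\ge t\}$ has normalized measure at most $e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2).

## 4 Main Results

### 4.1 The Threshold with a Generative Model

**Theorem 4.1 (Critical margin $2/3$).**

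(a) For every $\Delta\in(0,2]$,
$$N_{\rm GM}=\widetilde O\Big(\frac{HA}{\Delta^2\rho^2}\Big)\qquad\text{and}\qquad N_{\rm RL}=O\big(2^HHd\log(4/\Delta)\big).$$

(b) There is an absolute constant $c_0>0$ such that, for $\Delta\le2/3$,
$$N_{\rm KT}\ge c_0\min\{\Delta A,2^H\}-2.$$
This holds even for deterministic systems.

By (1), the dependence on dimension has three regimes.

- For $\Delta>2/3$, we have $A\le4\Delta/(3\Delta-2)$, independently of $d$.
- For $\Delta=2/3$, we have $A=2d$.
- For $\Delta<2/3$, we have $A\ge\exp(d(2/3-\Delta)^2/2)$.

### 4.2 The Threshold for Online Learning

**Theorem 4.2 (Above $\sqrt2$).** If $\Delta>\sqrt2$, then $N_{\rm RL}=O(H\rho^{-2}\log(2H))$.

The next theorem shows that $\sqrt2$ cannot be lowered and gives the complexity below it.

**Theorem 4.3 (Up to $\sqrt2$).** Fix $c>1$. Let $1/c\le\Delta\le\sqrt2$, $\;2\le d\le H^c$ and $H^{-c}\le\rho\le1/(2H)$, with $H$ sufficiently large. If $\sigma\le\sqrt H$, then
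$$\log N_{\rm RL}=\sqrt{2H\log\frac{\sigma}{\rho\sqrt H}}+O(\sqrt H).$$
If $\sigma>\sqrt H$, then $\log N_{\rm RL}=\Theta\big(\min\{H,\ \sigma+\sqrt{H\log H}\}\big)$.

The implied constants depend only on $c$. The lower bounds hold even if the online agent is told the transition function.

For example, take $\rho=1/(2H)$. For $2/3\le\Delta\le\sqrt2$ we have $\sigma\le\log(2d)$, so
$$N_{\rm RL}=2^{\sqrt{H\log H}+O(\sqrt H)}.$$
Below $2/3$, if $\sigma=H^\beta$ with $0\le\beta\le1/2$, the leading term of the exponent is $\sqrt{(1+2\beta)H\log H}$.

### 4.3 Proof Ideas

**The first threshold.** Suppose a candidate policy must be checked at $n$ states, because a margin policy could contradict it at any one of them and agree at the others. The differences between these parameter vectors and the signed features form a spherical code, so $n\le A$. Conversely, a spherical code yields features for a hard tree.

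**The second threshold.** If two margin policies agree at one state and disagree at another, their parameters satisfy both $\|\theta+\theta'\|\ge\Delta$ and $\|\theta-\theta'\|\ge\Delta$. This forces $\Delta\le\sqrt2$. Above $\sqrt2$, every state is informative about its whole level.

**The online lower bound.** We divide the horizon into blocks, each with a hidden word. A trajectory stays informative from one block to the next with probability $p=2^{-\kappa}$. The reward that enforces the gap in one block is paid only when the next block's word is played, so it is rarely observed.

The deferred amount is about $\rho\sqrt H/\sigma$, and $p$ can be about this small. Blocks of lengths $L,L-\kappa,L-2\kappa,\dots$ each cost $2^L$ episodes to solve. They fill the horizon when $L\approx\sqrt{2\kappa H}$.

**The online upper bound.** The algorithm explores a stretch of levels exhaustively and then stays close to a guide policy. If some candidate often strays from the guide, the algorithm conditions on this event and recursively decides which of the two to discard.

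A comparison at one state needs accuracy $\rho$, which would give the wrong leading constant. We instead compare on a segment of $m\approx\sqrt H/\sigma$ levels containing many disagreements. Accuracy about $\rho m$ then suffices, matching the value of $p$ in the lower bound.

## 5 Separations

**Resets vs. knowledge of the dynamics.** Take $d=2$, $\Delta=\sqrt2$ and $\rho=1/(2H)$. A generative model gives sample complexity $\widetilde O(H^3)$. An online agent needs $2^{(1+o(1))\sqrt{H\log H}}$ episodes, even if it knows all transition probabilities.

**Deterministic vs. stochastic systems.** For $2/3\le\Delta\le\sqrt2$, deterministic systems can be learned online from polynomially many episodes (Proposition C.3), whereas stochastic systems cannot. In the setting of Table 1, these are the only margins with this separation.

**Classification vs. control.** The perceptron makes at most nine mistakes at $\Delta=2/3$ and at most two at $\Delta=\sqrt2$. Its bound $4/\Delta^2$ passes smoothly through both values, while the sample complexity of RL changes superpolynomially at each.

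## A Proofs of Lower Bounds

An *$n$-star* consists of unit vectors $y_0,\dots,y_n,\omega_0,\dots,\omega_n\in\mathbb R^d$ such that $\langle\omega_i,y_i\rangle\le-\gamma$ for $i\ge1$, and $\langle\omega_i,y_j\rangle\ge\gamma$ for all other pairs $(i,j)$.

Giving a state *colour* $i$ means setting $\phi(s,a)=ay_i$. The parameter $\omega_0$ then plays $+1$ everywhere. For $i\ge1$, the parameter $\omega_i$ plays $-1$ exactly on colour $i$. All these policies have margin $\Delta$.

The following two lemmas are proved in Appendix B.

**Lemma A.1.** A $1$-star exists if $\Delta\le\sqrt2$. An $A(d-1,t)$-star exists if $\Delta\le2/3$.

**Lemma A.2.** If $\Delta\le2/3$, then $A(d-1,t)\ge c_1\Delta A$ for an absolute constant $c_1>0$.

### A.1 Proof of Theorem 4.1(b)

Let $n=A(d-1,t)$ and $D=\min\{H,1+\lfloor\log n\rfloor\}$, so that $2^D\ge\min\{2^H,n\}$. At level $h<D$, the state is the string of the $h$ previous actions. Each later level has one state. No level has more than $n$ states, so we can give the states of each level distinct colours in $\{1,\dots,n\}$.

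In the *reference MDP*, action $+1$ earns $\rho$ and action $-1$ earns $0$. For $w\in\{\pm1\}^D$, the instance $\mathcal M_w$ differs in one reward: the step completing $w$ earns an additional $1/2+\rho\,|\{i:w_i=-1\}|$. Total rewards are at most $\rho H+1/2\le1$.

**Verifying the assumptions.** At a proper prefix of $w$, following $w$ is optimal with gap at least $1/2$. Everywhere else, $+1$ is optimal with gap $\rho$. Thus each level has at most one state whose optimal action is $-1$, and the star supplies $\theta_h$.

**Counting.** A policy that plays $w$ with probability $z$ has value at most $\rho H+z/2$. To be $1/4$-optimal it needs $z\ge1/2$, which holds for at most two words $w$.

Fix the algorithm's random seed and run it for $N$ trajectories on the reference MDP. Each trajectory uses at most one state-action pair at level $D-1$. Hence the run on $\mathcal M_w$ is identical for all but at most $N$ words. For uniformly random $w$, the success probability is at most $(N+2)2^{-D}$. Lemma A.2 completes the proof. ∎

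### A.2 Proof of the Lower Bounds in Theorem 4.3

Set
$$\ell=\log H,\quad\bar\sigma=\min\{\sigma,\sqrt H\},\quad\lambda=\log\frac{\bar\sigma}{\rho\sqrt H},\quad\kappa=\lfloor\lambda-3\log\ell\rfloor,\quad p=2^{-\kappa}.$$
Then $\ell/2\le\lambda\le c\ell$. Let $J$ be the largest integer with $\kappa J(J+1)/2\le H-1$, and put $L=\kappa J$. We have $\sqrt{2\kappa H}-2\kappa\le L\le\sqrt{2\kappa H}$, so
$$L=\sqrt{2\lambda H}-O(\sqrt H).\tag{2}$$

**A colouring.** Write $x_{<i}$ for the first $i$ letters of a string $x$, and let $k=L\ell^2/\bar\sigma$. We claim that there are an $n$-star and a colouring $\chi$ of the strings of length less than $L$ by $\{1,\dots,n\}$ such that, for all $x,w\in\{\pm1\}^L$,
$$\big|\{i<L:\ x_{<i}\ne w_{<i},\ \chi(x_{<i})=\chi(w_{<i})\}\big|\le k.\tag{3}$$

If $\sigma\le\ell^2$, then $k\ge L$ and $n=1$ works.

Otherwise $\sigma>\log(2d)$, so $\Delta<2/3$ by (1). Take $n=A(d-1,t)$, which satisfies $\log n\ge\sigma/2$ by Lemma A.2. Colour the strings independently and uniformly. For fixed $x,w$, coincidences at different lengths are independent. So (3) fails with probability at most $2^Ln^{-k}\le2^{L-L\ell^2/2}<2^{-2L}$. A union bound proves the claim.

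For large $H$, the parameters also satisfy
$$\frac{\rho k}{p}\le\frac{L}{\ell\sqrt H}\le\frac18.\tag{4}$$

**Transitions and features.** Divide the levels into consecutive blocks $0,\dots,J$. Block $j<J$ has length $L_j=L-j\kappa$. Block $J$ contains the remaining levels, of which there is at least one.

A state records all previous actions and a flag, *live* or *dead*. The initial state is live. At the end of each block $j<J$, a live trajectory stays live with probability $p$ and otherwise becomes dead. The flag never changes in any other way.

A live state in block $j<J$ has colour $\chi(x)$, where $x$ is the string played so far within that block. All other states have colour $0$.

**The hidden policy.** An instance is specified by words $w^j\in\{\pm1\}^{L_j}$ for $j<J$. Consider a live state in block $j<J$ whose within-block string $x$ has length $i$.

- It is *on track* if $x=w^j_{<i}$, and *off track* otherwise.
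- It is *exceptional* if $\chi(x)=\chi(w^j_{<i})$ and the $(i+1)$-st letter of $w^j$ is $-1$.

Let $\pi_w$ play $-1$ at exceptional states and $+1$ at all other states. On track, it follows $w^j$. At each level it plays $-1$ on one nonzero colour class or nowhere, so it has margin $\Delta$.

The *balance* $E_j$ is the sum of $-a$ over the actions $a$ taken at exceptional off-track states in block $j$. By (3), applied after padding the strings, $|E_j|\le k$.

**Rewards.** The *trigger* is the first step at which a live trajectory either completes the word $w^j$ in a block $j<J$ or takes the first action of block $J$. A trajectory need not have a trigger.

1. Up to and including the trigger, or throughout if there is none, $+1$ earns $\rho$ and $-1$ earns $0$.
2. After the trigger, $\pi_w(s)$ earns $\rho$ and the other action earns $0$.
3. A trigger in block $j<J$ additionally earns $\rho$ for each letter $-1$ in $w^j$.
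4. A trigger in block $j\le J$ also earns a bonus. The bonus is $1/2$ if $j=0$, and $1/4+\rho E_{j-1}/p$ if $j\ge1$.

These rewards are functions of the state and action. By (4), every bonus lies in $[1/8,1/2]$. Thus rewards are nonnegative and total at most $\rho H+1/2\le1$.

**Verifying the gap.** We compute the value of $\pi_w$ at a state of level $h$, and the loss from one deviation.

At a dead state, or after the trigger, the value is $\rho(H-h)$ and a deviation loses $\rho$.

It remains to treat live states before the trigger. At the start of a block, the value is $\rho(H-h)$ plus that block's bonus. In block $J$, a deviation loses $\rho$. For a block $j<J$ there are two cases.

*Off track.* If the balance accumulated so far in the block is $E$, the value is
$$\rho(H-h)+p/4+\rho E.\tag{5}$$
At the end of the block, (5) follows by averaging over the live and dead outcomes. Now induct backwards.

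- At a non-exceptional state, $+1$ earns $\rho$ and attains (5), while $-1$ loses $\rho$.
- At an exceptional state, $-1$ earns $0$ and raises the balance by one, attaining (5). Action $+1$ earns $\rho$ but lowers the balance by one, so it loses $\rho$.

*On track.* The value is at least $\rho(H-h)+1/8$. By (5) with $E=0$, deviating yields at most $\rho(H-h)+p/4$. The loss is at least $1/8-p/4\ge\rho$.

So $\pi_w$ is greedy for its own action values, with gap at least $\rho$ everywhere. It is therefore the unique optimal policy, and both assumptions hold.

**Counting.** The optimal value is $\rho H+1/2$. A policy that plays $w^0$ with probability $z$ has value at most $\rho H+z/2+p/4$. To be $1/4$-optimal it needs $z\ge(1-p)/2>1/3$, which holds for at most two words $w^0$.

Draw the words independently and uniformly. Couple the algorithm's run with a run on the reference MDP that has the same transitions and reward $\rho\mathbf 1\{a=+1\}$. The runs agree until the first trigger, and the reference run is independent of the words.

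An episode reaches block $j$ live with probability $p^j$, whatever its actions. So each reference episode contains a trigger with probability at most
$$\sum_{j<J}p^j2^{-L_j}+p^J=(J+1)2^{-L}.$$
The success probability after $N$ episodes is at most $(N(J+1)+2)2^{-L}$. By (2),
$$\log N_{\rm RL}\ge\sqrt{2\lambda H}-O(\sqrt H).$$

This is the claimed bound when $\sigma\le\sqrt H$. When $\sigma>\sqrt H$, it gives $\log N_{\rm RL}=\Omega(\sqrt{H\log H})$. In that case $\Delta<2/3$, so Theorem 4.1(b) also gives $\log N_{\rm RL}\ge\min\{\sigma,H\}-O(1)$. The larger of these two bounds is as claimed. ∎

## B Technical Proofs

### B.1 Proof of Lemma A.1

For the $1$-star, take $y_0=e_1$, $y_1=e_2$, $\omega_0=(e_1+e_2)/\sqrt2$ and $\omega_1=(e_1-e_2)/\sqrt2$.

For the larger star, choose unit vectors $u_1,\dots,u_n\perp e_1$ with pairwise inner products at most $t$. Let $y_0=\omega_0=e_1$ and
$$y_i=\sqrt{\tfrac{1-\gamma}2}\,e_1+\sqrt{\tfrac{1+\gamma}2}\,u_i,\qquad\omega_i=\sqrt{\tfrac{1-\gamma}2}\,e_1-\sqrt{\tfrac{1+\gamma}2}\,u_i.$$
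Then $\langle\omega_i,y_i\rangle=-\gamma$. For distinct $i,j\ge1$,
$$\langle\omega_i,y_j\rangle\ge\frac{1-\gamma}2-\frac{1+\gamma}2\,t=\gamma.$$
Inner products involving index $0$ are at least $\sqrt{(1-\gamma)/2}\ge\gamma$, since $\gamma\le1/3$. ∎

### B.2 Proof of Lemma A.2

Here $0\le t<1$ and $1-t\ge\Delta$. Let $v$ be a uniformly random unit vector. For a fixed unit vector $u$, the height $\langle u,v\rangle$ has density $C_d(1-z^2)^{(d-3)/2}$ with $C_d=\Theta(\sqrt d)$. This is at least $c_1\sqrt d$ on $[0,1/\sqrt d]$.

Hence, for some $v$, at least $c_1(1-t)A$ points of an optimal code have height in $[t/\sqrt d,1/\sqrt d]$. Project these points onto $v^\perp$ and normalize. If two of them had heights $z'\le z$, then $z'\ge tz$. Their new inner product is therefore at most
$$\frac{t-zz'}{\sqrt{(1-z^2)(1-z'^2)}}\le\frac{t(1-z^2)}{\sqrt{(1-z^2)(1-z'^2)}}\le t.\qquad∎$$

## C Upper Bounds from the Geometry of the Margin

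**Lemma C.1.** Let $\omega_i,y_i\in\mathbb R^d$, $1\le i\le n$, have norm at most $1$. Suppose $\langle\omega_i,y_i\rangle\le-\gamma$ for all $i$, and $\langle\omega_i,y_j\rangle\ge\gamma$ for $i\ne j$. Then $n\le A$.

*Proof.* Put $p_i=(\omega_i+y_i)/2$ and $q_i=(\omega_i-y_i)/2$. Then
$$\|p_i\|^2+\gamma\le\|q_i\|^2\le1-\|p_i\|^2.$$
In particular, $q_i\ne0$ and $\|p_i\|^2\le(1-\gamma)/2$.

Fix $i\ne j$ and let $z=\|p_i\|\|p_j\|\le(1-\gamma)/2$. The displayed inequalities and Cauchy–Schwarz give
$$z+\gamma\le\|q_i\|\|q_j\|\le1-z.$$
Moreover,
$$\langle q_i,q_j\rangle=\langle p_i,p_j\rangle-\tfrac12\big(\langle\omega_i,y_j\rangle+\langle\omega_j,y_i\rangle\big)\le z-\gamma.$$
So the cosine between $q_i$ and $q_j$ is at most $(z-\gamma)/(z+\gamma)$ if $z\ge\gamma$, and at most $(z-\gamma)/(1-z)$ otherwise. Both expressions are nondecreasing in $z$ and equal $t$ at $z=(1-\gamma)/2$. The vectors $q_i/\|q_i\|$ therefore form the required code. ∎

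**Lemma C.2.** An unknown $f\in\Pi_h$ can be identified by querying its value at no more than $(1+4/\Delta^2)A$ states. Moreover,
$$|\Pi_h|\le\min\big\{(A+1)^{4/\Delta^2},\ (4/\Delta)^d\big\}.$$

*Proof.* For any $g:\mathcal S_h\to\{\pm1\}$, fix an inclusion-minimal set $X_g$ such that every member of $\Pi_h\setminus\{g\}$ differs from $g$ somewhere on $X_g$.

By minimality, for each $s\in X_g$ some member of $\Pi_h$ differs from $g$ at $s$ and nowhere else in $X_g$. The parameters of these members and the vectors $g(s)x_s$ satisfy the hypotheses of Lemma C.1. Hence $|X_g|\le A$.

Run the perceptron from $z=0$. Let $g(s)=\operatorname{sign}\langle z,x_s\rangle$, with ties resolved as $+1$, and query $f$ on $X_g$. If the two agree there, then $f=g$. Otherwise take the first mismatch $s$, add $f(s)x_s$ to $z$, and repeat.

Let $\theta$ be a parameter of $f$. After $u$ updates, $\langle z,\theta\rangle\ge u\gamma$ and $\|z\|^2\le u$. Thus $u\le1/\gamma^2=4/\Delta^2$, which gives the query bound.

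The positions of the mismatches determine the whole run, and hence $f$. This gives the first size bound. For the second, parameters of distinct members of $\Pi_h$ are at distance at least $\Delta$. A volume comparison gives $|\Pi_h|\le(1+2/\Delta)^d\le(4/\Delta)^d$. ∎

**Proof of Theorem 4.1(a).** With a generative model, learn $\pi^*_{H-1},\dots,\pi^*_0$ in that order using Lemma C.2. To answer a query at $s$, try both actions and continue with the optimal policy already learned for later levels. By Hoeffding's inequality, $O(\rho^{-2}\log(1/\delta))$ trajectories give the correct answer with probability $1-\delta$. A union bound over the $O(HA/\Delta^2)$ queries proves the first bound.

For the second, play uniformly random actions. Estimate the value of each $f\in\prod_h\Pi_h$ by the mean of $2^H\mathbf 1\{\text{all actions agree with }f\}$ times the return. This variable is unbiased, lies in $[0,2^H]$ and has variance at most $2^H$. By Bernstein's inequality and Lemma C.2, $O(2^HHd\log(4/\Delta))$ episodes estimate all values within $1/8$ with probability $0.9$. Return the empirical maximizer. ∎

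**Proof of Theorem 4.2.** Suppose two members of $\Pi_h$, with parameters $\theta,\theta'$, agree at one state and disagree at another. Then
$$4=\|\theta+\theta'\|^2+\|\theta-\theta'\|^2\ge2\Delta^2.$$
So for $\Delta>\sqrt2$, we have $\Pi_h\subseteq\{g_h,-g_h\}$ for a known map $g_h$.

Work backwards through the levels. Reach level $h$ with a fixed arbitrary policy, play either $g_h$ or $-g_h$, and continue optimally. One of the two choices is better by at least $\rho$ at every state, and hence on average. So $O(\rho^{-2}\log(2H))$ episodes identify it with failure probability at most $0.1/H$. ∎

The next statement combines Lemma C.2 with the deterministic elimination argument of Mou, Wen and Chen (2020).

**Proposition C.3.** If $\Delta\ge2/3$, a deterministic system can be solved online in $O(H^2(2d+1)^9)$ episodes.

*Proof.* Keep a set of surviving members of each $\Pi_h$. Call a state *open* if the survivors disagree there. At any other state their common action is optimal.

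Run a surviving policy. If it meets no open state, it is optimal from $s_0$. Otherwise replay the trajectory to its last open state, switch the action there, and continue with survivors. If a later open state appears, repeat with the new trajectory.

Within $H$ repetitions, we find an open state at which neither action was followed by another open state. Both of its $Q^*$-values have then been observed, so we can delete a survivor. By Lemma C.2 and (1), there are at most $H(2d+1)^9$ deletions. ∎

## D The Sharp Online Upper Bound

The upper bounds in Theorem 4.3 follow from a statement that does not involve features.

**Theorem D.1.** Fix $c>1$, and suppose Assumption 3.1 holds with $H^{-c}\le\rho\le1/(2H)$. Suppose the agent knows classes $\Pi_h\ni\pi^*_h$ of size at most $M$, where $M\ge2$. For large $H$ and every integer $1\le m\le\sqrt H$, a $1/4$-optimal policy can be found online with probability $0.9$ using $N$ episodes, where
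$$\log N\le\sqrt{2H\log\frac1{\rho m}}+O\big(\sqrt H+m\log M\big).$$

**Proof of the upper bounds in Theorem 4.3.** Lemma C.2 allows $\log M=O(\sigma)$. If $\sigma\le\sqrt H$, take $m=\lfloor\sqrt H/\sigma\rfloor$. Otherwise take $m=1$, and use the smaller of the resulting bound and the second bound of Theorem 4.1(a). ∎

### D.1 The Algorithm

Set
$$\ell=\log H,\qquad\eta=\frac{\rho m}{8\ell^3},\qquad\mu=\log\frac{12\ell}{\eta},\qquad F(h)=\sqrt{2\mu(H-h)},$$
$$D=m\lceil4F(0)/m\rceil,\qquad k=\lceil2D/\ell\rceil,\qquad\xi=H^{-c-4}.$$
Then $\mu=\log(1/(\rho m))+O(\log\ell)=\Theta(\ell)$. Since $m\le\sqrt H$ and $\rho\le1/H$,
$$2^{-\mu}=\frac{\eta}{12\ell},\qquad2^{-4\mu}\le\frac{\rho}{96H}.\tag{6}$$

Cut the levels into consecutive *segments* of length $m$, the last possibly shorter. For each segment $b$, maintain a global set $W_b$, initially $\prod_{h\in b}\Pi_h$. Write $W=\prod_bW_b$, and write $f_b$ for the restriction of a policy $f$ to $b$.

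Let $h$ be the first level of a segment. A *source at $h$* is a rule for playing the beginning of an episode. Based on the history so far, it either aborts or stops at a level in $[h,h+m]$. Its *mass* is the probability that it stops.

Probabilities and values "from" a source $\nu$ are conditional on stopping, and count rewards only from then on. In particular, $V^*(\nu)$ is the conditional mean of $V^*$ at the stopping state.

The procedure $\mathrm{Eval}(\nu,h,\varepsilon)$ estimates $V^*(\nu)$ and returns a policy. We call it with the source that stops at $s_0$, with $h=0$ and $\varepsilon=1/4$. Every call will have $\varepsilon\in\{1/4,\eta,\rho/8\}$, so $\varepsilon\ge H^{-c-1}$.

Within a call, let $h_1$ be the least multiple of $m$ that is at least $h+m+F(h)$. Levels in $[h_1,h_1+D)$ are *near*, and later levels are *far*. The call repeats the following round until it returns.

**Step 1: Explore.** Choose any guide $g\in W$. For $f\in W$, a *disagreement* is a visited near or far state at which $f$ and $g$ differ. The policy $f$ *escapes* at its $k$-th near disagreement or its first far disagreement, whichever comes first. For all $f\in W$, estimate within $\xi$ the quantities
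$$p(f)=\mathbb P^f_\nu(\text{escape}),\qquad v(f)=\mathbb E^f_\nu\big[\text{return}\cdot\mathbf 1\{\text{no escape}\}\big].$$
If every estimate satisfies $\hat p(f)\le\varepsilon/2$, return $\max_f\hat v(f)$ and a maximizer. Otherwise choose $f$ with $\hat p(f)>\varepsilon/2$.

**Step 2: Select a segment.** Run $f$ from $\nu$ to the end of the episode, and let $X_b$ count its disagreements in segment $b$. For $i\ge1$, define
$$P_{b,i}=\mathbb P^f_\nu(X_b\ge i),\qquad S_{b,i}=\sum_{j\ge i}P_{b,j}.$$
Thus $S_{b,i}/P_{b,i}=\mathbb E^f_\nu[X_b-i+1\mid X_b\ge i]$. Estimate every $P_{b,i}$ within $\xi$, and find a pair $(b,i)$ for which the estimates certify one of the following.

- *Far case:* $b$ is far, $i=1$ and $P_{b,1}\ge\varepsilon/(12H)$. Set $y=1$.
- *Near case:* $b$ is near, $P_{b,i}\ge\varepsilon/(12\ell)$ and $S_{b,i}/P_{b,i}\ge m/\ell^3$. Set $y=m/\ell^3$.

In both cases $S_{b,i}/P_{b,i}\ge y$.

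**Step 3: Compare.** Let $h'$ be the first level of $b$. The source $\nu'$ runs $\nu$, then follows $f$, and stops at the $i$-th disagreement in $b$. It aborts if there is no such disagreement. The source $\nu''$ continues from $\nu'$ with $f$ and stops at the first level after $b$.

Let $r$ be the conditional mean reward between these two stops. Estimate
$$G=V^*(\nu')-r-V^*(\nu'')$$
by calling $\mathrm{Eval}(\nu',h',\rho y/8)$ and $\mathrm{Eval}(\nu'',h',\rho y/8)$, and estimating $r$ within $\xi$. If $\hat G\ge\rho y/2$, delete $f_b$ from $W_b$. Otherwise delete $g_b$.

### D.2 Correctness

For now, assume that all directly sampled estimates are within $\xi$.

**Lemma D.2.** Step 2 always finds a pair.

*Proof.* We show that one of the two cases holds with its required lower bounds doubled. The relevant quantities $P_{b,i}$ and $S_{b,i}$ are then estimated with relative error $o(1)$, so that case can be certified.

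We have $p(f)\ge\varepsilon/3$. If a far disagreement occurs with probability at least $\varepsilon/6$, some far segment has $P_{b,1}\ge\varepsilon/(6H)$.

Otherwise, with probability at least $\varepsilon/6$, there are at least $2D/\ell$ near disagreements. There are at most $D/m$ near segments, and those with $X_b<m/\ell$ contribute at most $D/\ell$ disagreements. On this event, at least $D/(\ell m)$ near segments therefore have $X_b\ge m/\ell$. Averaging gives a near segment $b$ with
$$P_{b,u}\ge\frac{\varepsilon}{6\ell},\qquad u=\lceil m/\ell\rceil.$$

The same lower bound holds for $P_{b,i}$ whenever $i\le u$. It remains to find $i\le u$ with $S_{b,i}/P_{b,i}\ge y_0$, where $y_0=2m/\ell^3$. If $y_0\le1$, take $i=1$.

Suppose $y_0>1$ and no such $i$ exists. Then $S_{b,i+1}=S_{b,i}-P_{b,i}\le(1-1/y_0)S_{b,i}$ for all $i\le u$. Also $S_{b,1}\le m$ and $u-1\ge m/(2\ell)$. Hence
$$P_{b,u}\le S_{b,u}\le me^{-(u-1)/y_0}\le me^{-\ell^2/4}.$$
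For large $H$, this contradicts $P_{b,u}\ge\varepsilon/(6\ell)$, because $\varepsilon\ge H^{-c-1}$. ∎

**Lemma D.3.** No $\pi^*_b$ is ever deleted. Each call returns an estimate within $\varepsilon$ of $V^*(\nu)$ and a policy that is $\varepsilon$-optimal from $\nu$. The whole execution has $O(HM^m)$ rounds.

*Proof.* We prove the first two statements together, by induction over returns and deletions in the order they occur.

At a return, $\pi^*\in W$ and $p(\pi^*)\le\varepsilon/2+\xi$. Hence $v(\pi^*)\ge V^*(\nu)-\varepsilon/2-\xi$. Every $f$ satisfies $v(f)\le V^f(\nu)\le V^*(\nu)$. So the estimate is within $\varepsilon/2+2\xi$ of $V^*(\nu)$, and the returned policy loses at most $\varepsilon/2+3\xi\le\varepsilon$.

At a deletion, $|\hat G-G|\le3\rho y/8$. By telescoping, $G$ is the conditional expectation of the sum of $V^*(s)-Q^*(s,f(s))$ over the steps between the two stops.

- If $f_b=\pi^*_b$, then $G=0$, so $f_b$ is kept.
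- If $g_b=\pi^*_b$, each disagreement contributes at least $\rho$. Then $G\ge\rho S_{b,i}/P_{b,i}\ge\rho y$, so $g_b$ is kept.

Since $f_b\ne g_b$, the element $\pi^*_b$ survives.

Calls at $h'$ delete only from segments after $b$. Every completed Step 3 therefore removes an element that is still present, and this can happen at most $HM^m$ times. The recursion depth is at most $H$, so at most $H$ rounds are unfinished at any time. Each Step 3 makes two calls, and each call has one returning round. This bounds the total number of rounds. ∎

### D.3 Sample Complexity

**Lemma D.4.** In every call $\mathrm{Eval}(\nu,h,\varepsilon)$, the mass $q$ of $\nu$ satisfies
$$q\varepsilon\ge\eta\,2^{F(h)-F(0)}.$$

*Proof.* The inequality holds for the first call. Consider a recursive call at $h'$. It has mass $q'=qP_{b,i}$ and accuracy $\varepsilon'=\rho y/8$. Also,
$$F(h)-F(h')=\frac{2\mu(h'-h)}{F(h)+F(h')}\ge\frac{\mu(h'-h)}{F(h)}.$$

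In the near case, $h'-h\ge F(h)$, so $F$ decreases by at least $\mu$. By (6), $q'\varepsilon'\ge q\varepsilon\,\eta/(12\ell)=q\varepsilon2^{-\mu}$.

In the far case, $h'-h\ge D\ge4F(h)$, so $F$ decreases by at least $4\mu$. By (6), $q'\varepsilon'\ge q\varepsilon\,\rho/(96H)\ge q\varepsilon2^{-4\mu}$.

The inequality is preserved in both cases. ∎

**Proof of Theorem D.1.** It remains to obtain the estimates and count episodes. For Step 1, continue from $\nu$ with the following exploration policy $\psi$.

- Before level $h_1$, act uniformly at random.
- At near levels, play $-g(s)$ with probability $1/\ell$ and $g(s)$ otherwise.
- At far levels, play $g(s)$.

For $f\in W$, let $Z_f$ be the product of $\mathbf 1\{a_j=f(s_j)\}/\psi(a_j\mid s_j)$ over the steps from the source's stop up to, but excluding, the escape. If there is no escape, the product runs to the end of the episode.

Before escaping, $f$ has fewer than $k$ near disagreements and no far ones. So $\psi$ gives its actions positive probability, and
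$$0\le Z_f\le B:=2^{h_1-h}\,\ell^{\,k}\,(1-1/\ell)^{-D}\le2^{F(h)+O(\sqrt H)}.$$
The last inequality uses $h_1-h\le F(h)+2m$, $\;D=O(\sqrt{H\ell})$ and $k=O(\sqrt{H/\ell})$.

The variables $Z_f\mathbf 1\{\text{escape}\}$ and $Z_f\cdot\text{return}\cdot\mathbf 1\{\text{no escape}\}$ are unbiased for $p(f)$ and $v(f)$. They lie in $[0,B]$ and have mean at most $1$, so their variances are at most $B$.

Let $R=O(HM^m)$ be the bound on the number of rounds from Lemma D.3. By Bernstein's inequality,
$$n=O\big(B\xi^{-2}\log(M^HR)\big)$$
fresh continuations from $\nu$ give all the estimates of Step 1 with failure probability at most $1/(100R)$.

Step 2 and the estimate of $r$ need only $\mathrm{poly}(H)\log R$ further continuations at the same confidence. They are on-policy estimates, and the conditioning event for $r$ has probability at least $\varepsilon/(12H)$ from $\nu$.

By a Chernoff bound, collecting the continuations multiplies the episode count by $O(1/q)$, again at the same confidence. Lemma D.4 gives $B/q\le2^{F(0)+O(\sqrt H)}$. Each round, excluding its recursive calls, therefore uses at most $2^{F(0)+O(\sqrt H)}\log M$ episodes.

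All of these bounds hold up to the first inaccurate estimate or sampling overrun. A union bound over the at most $R$ rounds shows that, with probability at least $0.9$, there is none. On this event the first call returns a $1/4$-optimal policy using
$$N\le R\cdot2^{F(0)+O(\sqrt H)}\log M=2^{F(0)+O(\sqrt H+m\log M)}$$
episodes. We stop the algorithm if it exceeds this budget or cannot carry out a step. Finally,
$$F(0)=\sqrt{2H\log\frac1{\rho m}}+O(\sqrt H).\qquad∎$$
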